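\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Adv}{\mathbb{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Rm}{R_{\max}}
\newcommand{\CPIRR}{\textsc{CPI-RR}}
\newcommand{\CPICARO}{\textsc{CPI-CARO}}

\title{A Short Proof of the Improvement Guarantee for\\ Conservative Policy Iteration with Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{samanta2026credit} showed that Conservative Policy Iteration needs fewer samples, and has a larger guaranteed gain per step, when an oracle directs its resets to improvable states. We give a short proof of their theorem that treats random and oracle-guided resets together. It rests on two inequalities. One comes from expanding the probability of a trajectory and discarding nonnegative terms. The other is a single exponential moment that controls both the fitted greedy policy and its estimated advantage. The proof uses no performance-difference lemma, simulation lemma or regression error bound, and the only result it quotes is Hoeffding's lemma. It recovers the original improvement constants, makes the sample size explicit, and needs no bound on the functions in the regression class.
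\end{abstract}

\section{Introduction}
\label{sec:intro}

One step of Conservative Policy Iteration (CPI; \citealp{kakade2002}) estimates a greedy policy from rollouts and mixes a small amount of it into the current policy. Motivated by credit assignment in language model reasoning, \citet{samanta2026credit} compare two ways of choosing where the rollouts start. \CPIRR{} resets to a random on-policy state. \CPICARO{} resets, and updates, only at states where some action has advantage at least $\tau$. If these states have on-policy mass $p_\pi$, their Theorem~1 gives the second method a sample bound smaller by a factor $p_\pi^2$ and a guaranteed gain larger by a factor of order $1/p_\pi$.

Their proof uses seven auxiliary statements. The random-reset case quotes the classical CPI bound. The oracle case derives a new bound from two performance-difference identities and a total-variation estimate for state distributions. Both cases then use a quoted fast rate for least squares, convert it into an advantage error, and add a separate concentration step. We show that the state distributions of the new policy and the regression error can both be left out of the argument.

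\begin{tcolorbox}[title={The proof in brief}]
Rewards are nonnegative, so executions that switch to the new policy more than once can be discarded. What remains is the advantage, up to a quadratic error. A regressor is selected only if its loss is at most that of the true $Q$-function. Exponentiating this comparison bounds the probability that it is selected and leads to a bad update.
\end{tcolorbox}

\paragraph{Contributions.}
\begin{enumerate}
\item \emph{Proof.} We derive both parts of the theorem from two short lemmas, proved in full in Appendix~\ref{app:proofs}.
\item \emph{Statement.} The argument works for any set of reset states and any finite realizable class, bounded or not (Theorem~\ref{thm:main}).
\end{enumerate}

\section{Preliminaries}
\label{sec:prelim}

Consider a Markov decision process with horizon $H$, state space $\cX$, a finite set $\cY$ of $m\coloneqq|\cY|$ actions, initial law $\mu$, transition kernels $P_h$, and rewards $r_h(x,y)\in[0,\Rm]$. All sets and functions are assumed measurable. We write $z=(x,h)$ for a state together with its time, and $\sigma(y\mid z)$ for the probability that a policy $\sigma$ plays $y$ at $z$. The expected total reward of $\sigma$ is $J(\sigma)$.

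The current policy $\pi$ is fixed throughout. Let $Q(z,y)\in[0,H\Rm]$ be the expected reward collected from time $h$ onward when $y$ is played at $z$ and $\pi$ is followed afterwards. Let $A(z,y)\coloneqq Q(z,y)-\sum_{y'}\pi(y'\mid z)Q(z,y')$. For a real function $f(z,y)$, the deterministic policy $\pi^f$ plays a maximizer of $f(z,\cdot)$, with ties broken by a fixed rule. We put $\pi^+\coloneqq\pi^Q$.

Let $\nu$ be the law of $(x_h,h)$ when $h$ is uniform on $[H]$ and $x_h$ is the state that $\pi$ reaches at time $h$. For $S\subseteq\cX\times[H]$ with $\nu(S)>0$, let $\nu_S\coloneqq\nu(\cdot\mid S)$ and define
\[
\Adv_S(\sigma)\coloneqq\E_{z\sim\nu_S}\sum_{y}\bigl(\sigma(y\mid z)-\pi(y\mid z)\bigr)Q(z,y).
\]
In particular $\Adv_S(\pi^+)=\E_{z\sim\nu_S}\max_yA(z,y)$. When $S=\cX\times[H]$ we write $\Adv_{\pi,\mu}$ for $\Adv_S$.

\section{One Guarantee for Random and Oracle-Guided Resets}
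\label{sec:theory}

\subsection{CPI on a Set of Reset States}

\paragraph{Improvable states.}
For $\tau>0$, let $\cG\coloneqq\{z:\max_yA(z,y)\ge\tau\}$ and $p_\pi\coloneqq\nu(\cG)$. As in \citet{samanta2026credit}, assume $p_\pi>0$. Since $\max_yA(z,y)\ge\tau\one\{z\in\cG\}$ for every $z$,
\begin{equation}
\label{eq:signal}
\Adv_{\pi,\mu}(\pi^+)\ge\tau p_\pi
\qquad\text{and}\qquad
\Adv_{\cG}(\pi^+)\ge\tau .
\end{equation}

\paragraph{Algorithms.}
Algorithm~\ref{alg:cpi} is Algorithm~1 of \citet{samanta2026credit}, with the reset set $S$ and a step factor $\kappa$ made into parameters. \CPIRR{} is the case $S=\cX\times[H]$, $\kappa=1$. \CPICARO{} is the case $S=\cG$, $\kappa=1/2$. A run with $\hat\alpha<0$ is counted as a failure.

\begin{algorithm}[htbp]
\caption{One CPI step with resets in $S$}
\label{alg:cpi}
\begin{algorithmic}[1]
\Require policy $\pi$, class $\cF$, set $S$, factor $\kappa\in(0,1]$, sample size $n$
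\For{$i=1,\dots,n$, independently}
\State draw $z_i\sim\nu_S$ and, independently, $y_i\sim\mathrm{Unif}(\cY)$
\State play $y_i$ at $z_i$, then follow $\pi$; let $T_i$ be the total reward of this rollout
\EndFor
\State choose $\hat Q\in\argmin_{f\in\cF}\sum_i(f(z_i,y_i)-T_i)^2$ and set $\hat\pi\gets\pi^{\hat Q}$
\State $\hat\Adv\gets\frac1n\sum_i m\bigl(\hat\pi(y_i\mid z_i)-\pi(y_i\mid z_i)\bigr)\hat Q(z_i,y_i)$
\State $\hat\alpha\gets\min\{1,\ \kappa\hat\Adv/(H^2\Rm)\}$
\State \Return $\pi_{\hat\alpha}$, equal to $(1-\hat\alpha)\pi+\hat\alpha\hat\pi$ on $S$ and to $\pi$ off $S$
\end{algorithmic}
\end{algorithm}

\paragraph{Main guarantee.}
Parts (a) and (b) below are the two parts of the original theorem. The proof is in Appendix~\ref{app:main}.

\begin{theorem}[Sample size and one-step gain]
\label{thm:main}
Let $\cF$ be a finite class of real functions containing $Q$. Let $\delta\in(0,1)$ and
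\[
N_0\coloneqq256\,|\cY|\,H^2\Rm^2\log(2|\cF|/\delta).
\]
Suppose that $q\coloneqq\nu(S)$ and $a\coloneqq\Adv_S(\pi^+)$ are positive. If $n\ge N_0/a^2$, then with probability at least $1-\delta$ Algorithm~\ref{alg:cpi} has $\hat\alpha\in(0,1]$ and
\begin{equation}
\label{eq:main}
J(\pi_{\hat\alpha})-J(\pi)\ge\frac{\kappa\,q\,a^2}{8H\Rm}.
\end{equation}
In particular, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}[label=(\alph*)]
\item \CPIRR{} with $n\ge N_0/(\tau^2p_\pi^2)$ satisfies
\[
J(\pi_{\hat\alpha})-J(\pi)\ge\frac{\Adv_{\pi,\mu}(\pi^+)^2}{8H\Rm}\ge\frac{\tau^2p_\pi^2}{8H\Rm}.
\]
\item \CPICARO{} with $n\ge N_0/\tau^2$ satisfies
\[
J(\pi_{\hat\alpha})-J(\pi)\ge\frac{\tau^2p_\pi}{16H\Rm}.
\]
\end{enumerate}
\end{theorem}

The original statement has $C\log(|\cF|/\delta)$, with $C$ unspecified, in place of $256\log(2|\cF|/\delta)$; its proof also arrives at $\log(2|\cF|/\delta)$. Theorem~\ref{thm:main} gives the original form with $C=512$ whenever $|\cF|\ge2$ or $\delta\le1/2$. In the one remaining case it gives that form with $C$ depending on $\delta$, and this dependence cannot be avoided. Appendix~\ref{app:tight} shows this, and also shows that the second inequality in (a) is tight.

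\subsection{What Makes the Proof Shorter?}
\label{sec:why}

\paragraph{The update.}
The probability of a trajectory under a mixture policy is a product with one factor per step. We expand it and keep the terms that use the new policy at most once. Each term that does use it carries the indicator of a visit to $S$ made while still following $\pi$. The error is therefore proportional to $\nu(S)$, which is why oracle-guided resets allow a longer step. Applied to one reward at a time, the expansion has a constant small enough for both algorithms (Lemma~\ref{lem:mix}).

\paragraph{The estimates.}
We never bound the mean squared error of $\hat Q$. For each fixed $f$ we bound $\E[\one\{\hat Q=f\}e^{\theta n\hat\Adv}]$. At $\theta=0$ this rules out regressors with poor greedy policies. At small nonzero $\theta$ it gives concentration of $\hat\Adv$ around the true advantage, even though the same data are used to fit and to evaluate (Lemma~\ref{lem:est}). Table~\ref{tab:compare} compares the ingredients of the two proofs.

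\begin{table}[htbp]
\centering\small
\caption{Ingredients of the two proofs. Numbers in the middle column refer to \citet{samanta2026credit}.}
\label{tab:compare}
\begin{tabular}{@{}p{0.13\linewidth}p{0.52\linewidth}p{0.27\linewidth}@{}}
\toprule
Task & Original proof & This proof\\
\midrule
Update & Advantage decomposition (Lemma 2), simulation lemma (Lemma 3), classical CPI bound (Lemma 4, quoted), credit-aware bound (Corollary 5) & One product inequality\\[3pt]
Estimation & Greedy transfer (Lemma 6), least-squares rate (Lemma 7, quoted with a sketch), variance bound (Lemma 8), uniform concentration (Step 3) & One exponential moment\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}

The theorem and the two algorithms are due to \citet{samanta2026credit}, and we know of no other proof of the theorem. The argument here also supplies some points that their written proof leaves open. Their regression lemma assumes that $\cF$ takes values in $[0,H\Rm]$, which their theorem does not. Their Step~3 does not treat the bias caused by using $\hat Q$ in $\hat\Adv$. The proof of their Corollary~5 uses nonnegative advantages, which a fitted greedy policy need not have. Their derivation of (a) ends at the smaller of its two lower bounds.

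Viewing a mixture policy as a sequence of coin tosses goes back to \citet{kakade2002}. The closest precedent for Lemma~\ref{lem:mix} is the policy degradation lemma for \textsc{Searn} \citep{daume2009}, which separates executions that call the new policy zero times, once, or more often; see also \citet{ross2010}. Our adaptation makes the coin depend on the state and treats each reward separately. Improvement bounds with an error averaged over on-policy states appear in \citet{achiam2017} for discounted problems, where they are proved by comparing state distributions. \citet{qi2026} obtain finite-horizon bounds by telescoping products of likelihood ratios.

Exponentiating a loss comparison is a standard device in statistical estimation \citep{zhang2006}, as is absorbing a linear term into the negative quadratic supplied by the square loss \citep{liang2015}. The two-action comparison in Lemma~\ref{lem:est} is the one used by \citet[Lemma~4.3]{agarwal2012}, who build on \citet{beygelzimer2009}. It and the second-moment bound on the weights are the counterparts of Lemmas~6 and~8 of \citet{samanta2026credit}. What we add is the joint bound~\eqref{eq:moment} on selection and evaluation, and its combination with the product expansion.

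\section{Limitations and Conclusion}
\label{sec:conclusion}

Like the original result, Theorem~\ref{thm:main} concerns a single step, a finite realizable class and an exact sampler. It makes no claim about the language model methods that motivated it. We have not optimized the constant $256$.

Within this setting, the reset set enters the guarantee through two numbers. Its conditional advantage $a$ determines the sample size, and its mass $q$ multiplies the gain. Random and oracle-guided resets are two choices of this set. The theorem also shows that \CPICARO{} need not halve its step: taking $\kappa=1$ doubles the guarantee in (b).

\begin{thebibliography}{11}

\bibitem[Achiam et~al.(2017)]{achiam2017}
J.~Achiam, D.~Held, A.~Tamar, and P.~Abbeel.
Constrained policy optimization. In \emph{ICML}, 2017.

\bibitem[Agarwal et~al.(2012)]{agarwal2012}
A.~Agarwal, M.~Dud\'ik, S.~Kale, J.~Langford, and R.~E. Schapire.
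Contextual bandit learning with predictable rewards. In \emph{AISTATS}, 2012. arXiv:1202.1334.

\bibitem[Beygelzimer and Langford(2009)]{beygelzimer2009}
A.~Beygelzimer and J.~Langford.
The offset tree for learning with partial labels. In \emph{KDD}, 2009.

\bibitem[Daum\'e et~al.(2009)]{daume2009}
H.~Daum\'e~III, J.~Langford, and D.~Marcu.
Search-based structured prediction. \emph{Machine Learning}, 75(3):297--325, 2009. arXiv:0907.0786.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Kakade and Langford(2002)]{kakade2002}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

\bibitem[Liang et~al.(2015)]{liang2015}
T.~Liang, A.~Rakhlin, and K.~Sridharan.
Learning with square loss: Localization through offset Rademacher complexity. In \emph{COLT}, 2015.

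\bibitem[Qi et~al.(2026)]{qi2026}
P.~Qi, X.~Zhou, Z.~Liu, T.~Pang, C.~Du, M.~Lin, and W.~S. Lee.
Rethinking the trust region in LLM reinforcement learning. arXiv:2602.04879, 2026.

\bibitem[Ross and Bagnell(2010)]{ross2010}
S.~Ross and J.~A. Bagnell.
Efficient reductions for imitation learning. In \emph{AISTATS}, pages 661--668, 2010.

\bibitem[Samanta et~al.(2026)]{samanta2026credit}
A.~Samanta, A.~Magesh, A.~Jain, Y.~Yu, D.~Jiang, K.~Asadi, K.~Hassani, P.~Sajda, J.~Bhandari, and Y.~Efroni.
Credit assignment with resets in language model reasoning. arXiv:2605.25507, 2026.

\bibitem[Zhang(2006)]{zhang2006}
T.~Zhang.
From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34(5):2180--2210, 2006.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main} and Tightness}
\label{app:proofs}

Appendix~\ref{app:lemmas} proves the two lemmas, and Appendix~\ref{app:main} combines them. Appendix~\ref{app:tight} contains two examples that the proof does not use. Throughout, $q=\nu(S)$ and $a=\Adv_S(\pi^+)$. We quote only Hoeffding's lemma \citep{hoeffding1963}: if $T\in[0,1]$, then $\E e^{\lambda(T-\E T)}\le e^{\lambda^2/8}$ for every real $\lambda$.

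\subsection{Supporting Lemmas}
\label{app:lemmas}

\paragraph{The update.}

\begin{lemma}[Mixing on a set]
\label{lem:mix}
Let $\sigma$ be any policy and $\alpha\in[0,1]$. Let $\pi_\alpha$ equal $(1-\alpha)\pi+\alpha\sigma$ on $S$ and $\pi$ off $S$. Then
\[
J(\pi_\alpha)-J(\pi)\ge\alpha Hq\Bigl(\Adv_S(\sigma)-\tfrac12\alpha H(H-1)\Rm\Bigr).
\]
\end{lemma}

\begin{proof}
Along a trajectory, write $z_h=(x_h,h)$, $s_h=\one\{z_h\in S\}$, $u_h=\pi(y_h\mid z_h)$ and $v_h=\sigma(y_h\mid z_h)$. Fix $k\in[H]$. Expand the product of the first $k$ action probabilities of $\pi_\alpha$, and drop the terms with two or more factors $v_h$. Since $\prod_j(1-c_j)\ge1-\sum_jc_j$ for $c_j\in[0,1]$,
\[
\prod_{h\le k}\bigl((1-\alpha s_h)u_h+\alpha s_hv_h\bigr)
\ge\Bigl(1-\alpha\sum_{h\le k}s_h\Bigr)\prod_{h\le k}u_h
+\alpha\bigl(1-(k-1)\alpha\bigr)\sum_{h\le k}s_hv_h\prod_{t\le k,\ t\ne h}u_t .
\]
Multiply by $r_k=r_k(x_k,y_k)\ge0$, sum over actions, and integrate against $\mu$ and the transition kernels. With $\E_h$ denoting expectation under the policy that uses $\sigma$ at time $h$ and $\pi$ at all other times, this gives
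\begin{equation}
\label{eq:reward}
\E_{\pi_\alpha}[r_k]-\E_\pi[r_k]
\ge\alpha\sum_{h\le k}\bigl(\E_h[s_hr_k]-\E_\pi[s_hr_k]\bigr)
-\alpha^2(k-1)\sum_{h\le k}\E_h[s_hr_k].
\end{equation}
The state $z_h$ has the same law under $\E_h$ as under $\E_\pi$. So the last sum is at most $\Rm\sum_{h\le H}\E_\pi[s_h]=\Rm Hq$, and by the definition of $Q$,
\[
\sum_{h=1}^H\sum_{k=h}^H\bigl(\E_h[s_hr_k]-\E_\pi[s_hr_k]\bigr)
=\sum_{h=1}^H\E_\pi\Bigl[s_h\sum_y\bigl(\sigma(y\mid z_h)-\pi(y\mid z_h)\bigr)Q(z_h,y)\Bigr]
=Hq\,\Adv_S(\sigma).
\]
Now sum \eqref{eq:reward} over $k$ and use $\sum_{k\le H}(k-1)=H(H-1)/2$.
\end{proof}

\paragraph{The estimates.}

\begin{lemma}[Selection and evaluation]
\label{lem:est}
Suppose that $Q\in\cF$, $H\Rm=1$ and $0<\varepsilon\le1$. With probability at least $1-2|\cF|e^{-n\varepsilon^2/(16m)}$,
\[
\Adv_S(\hat\pi)\ge a-\varepsilon
\qquad\text{and}\qquad
|\hat\Adv-\Adv_S(\hat\pi)|\le\varepsilon .
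\]
\end{lemma}

\begin{proof}
Fix $f\in\cF$, and put $d=f-Q$, $w=m(\pi^f-\pi)$ and $b=\Adv_S(\pi^f)$. Functions of $(z,y)$ are averaged over $\nu_S\times\mathrm{Unif}(\cY)$, and a subscript $i$ on a function means its value at $(z_i,y_i)$. We have
\[
\E[wQ]=b,\qquad |w|\le m,\qquad \E[w^2]\le m\,\E|w|\le2m .
\]
If $\hat Q=f$, then $n\hat\Adv=\sum_iw_if_i$. Moreover the loss of $f$ is then at most that of $Q$, which says that $\sum_i\bigl(2d_i(T_i-Q_i)-d_i^2\bigr)\ge0$. Hence, for every real $\theta$,
\[
\one\{\hat Q=f\}\,e^{\theta n\hat\Adv}\le\prod_{i=1}^n\exp\bigl(\theta w_if_i+2d_i(T_i-Q_i)-d_i^2\bigr).
\]
The factors are independent. Given $(z_i,y_i)$, the variable $T_i$ lies in $[0,1]$ and has mean $Q_i$, so Hoeffding's lemma with $\lambda=2d_i$ yields
\begin{equation}
\label{eq:moment}
\E\Bigl[\one\{\hat Q=f\}\,e^{\theta n\hat\Adv}\Bigr]\le\Bigl(\E\,e^{\theta wf-d^2/2}\Bigr)^n .
\end{equation}

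\emph{Case 1: $b<a-\varepsilon$.} Take $\theta=0$. Let $y^f$ and $y^+$ be the actions of $\pi^f$ and $\pi^+$ at $z$, and let $\rho(z)=Q(z,y^+)-Q(z,y^f)\in[0,1]$. Then $\E\rho=a-b>\varepsilon$. Since $f(z,y^f)\ge f(z,y^+)$, we have $d(z,y^f)-d(z,y^+)\ge\rho(z)$. So at least one of the $m$ actions at $z$ has $|d|\ge\rho(z)/2$. Using $1-e^{-t}\ge t/2$ on $[0,1]$,
\[
\E\,e^{-d^2/2}\le1-\frac{\E[1-e^{-\rho^2/8}]}{m}\le1-\frac{\E[\rho^2]}{16m}\le1-\frac{\varepsilon^2}{16m}.
\]
By \eqref{eq:moment}, $\Pr(\hat Q=f)\le e^{-n\varepsilon^2/(16m)}$.

\emph{Case 2: $b\ge a-\varepsilon$.} Take $\theta=\pm\varepsilon/(8m)$, so that $t\coloneqq\theta w$ satisfies $|t|\le1/8$. Completing the square gives $tf-d^2/2=tQ+td-d^2/2\le tQ+t^2/2$. The last expression has absolute value at most $\frac{17}{16}|t|$, and $e^u\le1+u+u^2$ for $|u|\le1$. Therefore
\[
\E\,e^{\theta wf-d^2/2}\le\E\bigl[1+tQ+2t^2\bigr]\le1+\theta b+4m\theta^2\le e^{\theta b+4m\theta^2}.
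\]
Markov's inequality applied to \eqref{eq:moment}, once for each sign of $\theta$, gives
\[
\Pr\bigl(\hat Q=f,\ |\hat\Adv-b|>\varepsilon\bigr)\le2e^{n(4m\theta^2-|\theta|\varepsilon)}=2e^{-n\varepsilon^2/(16m)} .
\]

In both cases, the probability that $\hat Q=f$ and the conclusion fails is at most $2e^{-n\varepsilon^2/(16m)}$. Sum over $f\in\cF$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Dividing the rewards and the functions in $\cF$ by $H\Rm$ changes neither the returned policy nor the claim \eqref{eq:main}, and it preserves the condition $n\ge N_0/a^2$. So assume $H\Rm=1$, and hence $a\le1$. Apply Lemma~\ref{lem:est} with $\varepsilon=a/4$. The condition on $n$ makes the failure probability at most $\delta$. Outside the failure event, $b\coloneqq\Adv_S(\hat\pi)$ satisfies $b\ge3a/4$ and $|\hat\Adv-b|\le a/4$, so
\[
\hat\Adv\ge a/2
\qquad\text{and}\qquad
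b-\hat\Adv/2\ge a/4 .
\]
Thus $\beta\coloneqq H\hat\alpha=\min\{H,\kappa\hat\Adv\}$ lies between $\kappa a/2$ and $\hat\Adv$, and in particular $\hat\alpha\in(0,1]$. Lemma~\ref{lem:mix} with $\sigma=\hat\pi$ gives
\[
J(\pi_{\hat\alpha})-J(\pi)\ge q\beta\Bigl(b-\frac\beta2\Bigr)\ge q\cdot\frac{\kappa a}{2}\cdot\frac a4=\frac{\kappa qa^2}{8},
\]
which is \eqref{eq:main}. Part (a) is the case $q=1$, $\kappa=1$, where $a=\Adv_{\pi,\mu}(\pi^+)\ge\tau p_\pi$ by \eqref{eq:signal}. Part (b) is the case $q=p_\pi$, $\kappa=1/2$, where $a\ge\tau$ by \eqref{eq:signal}. \qed

\subsection{Tightness and the Confidence Parameter}
\label{app:tight}

\paragraph{The second inequality in (a).}
The original statement remarks that this inequality is tight when the advantage outside $\cG$ is negligible. Its slack is given exactly by
\[
\Adv_{\pi,\mu}(\pi^+)-\tau p_\pi=p_\pi\bigl(\Adv_\cG(\pi^+)-\tau\bigr)+\E_{z\sim\nu}\bigl[\one\{z\notin\cG\}\max_yA(z,y)\bigr],
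\]
and both terms can vanish. Take $H=1$, two actions, and two states of probabilities $p_\pi$ and $1-p_\pi$. Let the only nonzero reward be $\tau$, paid at the first state for the action that $\pi$ never plays. Then equality holds.

\paragraph{The case $|\cF|=1$, $\delta>1/2$.}
Here Theorem~\ref{thm:main} gives the form $C\log(|\cF|/\delta)$ with $C=256\log(2/\delta)/\log(1/\delta)$. No absolute constant can work, because any fixed $C$ allows $n=1$ once $\delta$ is close enough to $1$, and one sample can fail with certainty.

To see this, take $H=2$, $\Rm=\tau=1$, $m=400$ and $\cF=\{Q\}$, and let $\pi$ always play action $0$. At the initial state, action $1$ pays $1/100$ and leads to a state with no rewards. Every other action pays $0$ and leads to a state where action $1$ pays $1$ and the rest pay $0$. Then $p_\pi=1/2$, so (a) promises a gain of at least $1/64$. With $n=1$, \CPIRR{} has $\hat\Adv\in\{0,4,400\}$ and hence $\hat\alpha\in\{0,1\}$. Its gain is $0$ or $1/100$, and both are less than $1/64$.

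\end{document}
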